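# A four-cut proof of the hierarchy of formulations for the two-stage stochastic Steiner tree problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Leitner, Ljubić, Luipersbeck and Sinnl showed that, once flow-balance inequalities are added, their formulation (SDC₃) of the stochastic Steiner tree problem has a strictly stronger linear relaxation than the earlier formulation (SDC₂). We give a short proof of this theorem, and of the three comparisons that accompany it, which can be checked by hand. The four relaxations involved reduce to one linear program with different bounds on the excess of a Steiner node. Strictness follows by adding four cut inequalities in an instance with seven nodes and one scenario.

**Keywords** Stochastic optimization, Steiner trees, linear relaxations, flow-balance inequalities

## 1 Introduction

In the two-stage stochastic Steiner tree problem (SSTP), some edges of a network are bought before its terminals are known. The rest are bought after one of finitely many scenarios has fixed the terminals and the new prices. As for the deterministic Steiner tree problem (STP), exact algorithms [2, 5] depend on strong Linear Programming (LP) relaxations.

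**Definition 1 (SSTP).** An instance consists of an undirected graph $G=(V,E)$, a root $r\in V$, first-stage costs $\mathbf c^0\in\mathbb R^E_{\ge0}$ and a finite scenario set $K$. Scenario $k$ occurs with probability $p^k>0$ and has costs $\mathbf c^k\in\mathbb R^E_{\ge0}$ and a terminal set $T^k\ni r$. One seeks edge sets $E^0$ and $E^k$, $k\in K$, such that each $E^0\cup E^k$ connects $T^k$ and $c^0(E^0)+\sum_k p^kc^k(E^k)$ is minimum.

*Our contribution* The main theoretical result of Leitner et al. [5, Theorem 4] is that their model $(\mathrm{SDC}_3^{FB})$ is strictly stronger than $(\mathrm{SDC}_2^{FB})$. We prove it together with their Theorems 1–3. (Theorem numbers refer to the manuscript version of [5].)

The simplification lies chiefly in the strict inequalities. In [5] they rest on four LP solutions of a two-scenario instance, which are drawn in figures and stated to be optimal without certificates. Here we need one feasible point and one sum of four constraints. No LP has to be solved, and the proof uses no outside result.

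*Outline* The rest of this section fixes notation and recalls the formulations. Section 2 contains the whole proof. Section 3 collects complements on which the proof does not depend, and Section 4 concludes.

*Notation* The arc set $A$ contains both orientations of every edge. We write $\delta^-(W)$ and $\delta^+(W)$ for the arcs entering and leaving $W\subseteq V$, and $\delta(i)$ for the edges at node $i$. For a vector $\mathbf u$, put $u(I):=\sum_{a\in I}u_a$. Let $\mathcal W^k$ consist of the sets $W\subseteq V\setminus\{r\}$ that meet $T^k$. Nodes outside $T^k$ are the *Steiner nodes* of scenario $k$. The *excess* of $\mathbf u\in\mathbb R^A$ at node $i$ is
$$\operatorname{ex}_i(\mathbf u):=u(\delta^-(i))-u(\delta^+(i)).$$
Optimal values are written $v(\cdot)$. As in [5], the prefix "LP-" means that binary variables are replaced by non-negative ones. Section 3 shows that keeping the upper bounds of one does not affect the hierarchy.

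### 1.1 Related works

The first model below is due to Bomze et al. [2] and the second to Leitner et al. [5]. All variables are binary, and the constraints range over $k\in K$, $W\in\mathcal W^k$ and $e=\{i,j\}\in E$.

$$
\begin{aligned}
(\mathrm{SDC}_2)\quad\min\ &\sum_{e}c^0_ex_e+\sum_kp^k\sum_{e=\{i,j\}}c^k_e\,(y^k_{ij}+y^k_{ji}-x_e)\\
\text{s.t. }\ &y^k(\delta^-(W))\ge1,\qquad y^k_{ij}+y^k_{ji}\ge x_e.\\[2mm]
(\mathrm{SDC}_3)\quad\min\ &\sum_{e}c^0_ex_e+\sum_kp^k\sum_{e=\{i,j\}}c^k_e\,(z^k_{ij}+z^k_{ji})\\
\text{s.t. }\ &(w^k+z^k)(\delta^-(W))\ge1,\qquad w^k_{ij}+w^k_{ji}\le x_e.
\end{aligned}
$$

In each model we call the first family *cut constraints* and the second *linking constraints*. The models $(\mathrm{SDC}_2^{FB})$ and $(\mathrm{SDC}_3^{FB})$ of [5] add, respectively, the following flow-balance inequalities for all $k\in K$ and $i\notin T^k$:
$$\operatorname{ex}_i(\mathbf y^k)\le x(\delta(i)),\tag{FB2}$$
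$$\operatorname{ex}_i(\mathbf w^k+\mathbf z^k)\le0.\tag{FB3}$$

For the STP, flow-balance inequalities were used by Koch and Martin [4], and they are known to strengthen the directed cut relaxation [6]. The weighted graph of Section 2.2 and its half-integral point are not new. They form a standard gap example for that relaxation, usually attributed to Goemans, and the support of the point is the butterfly network of network coding (see [1] for this connection).

The closest deterministic argument we know is that of Vicari [8, Fig. 1a], who discusses an example with the same values $15/2$ and $8$. He obtains the value $8$ from a general theorem: with flow balance, the relaxation is exact for three terminals. Inequality (2) below replaces that theorem and also handles the first-stage term in (FB2).

## 2 Strength of the formulations

### 2.1 Comparison of (SDC₂) and (SDC₃)

Let $(\mathrm{LP}_0)$ be $(\text{LP-SDC}_2)$ with the additional constraints
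$$\operatorname{ex}_i(\mathbf y^k)\le0\qquad\forall k\in K,\ i\notin T^k.\tag{FB}$$
The next lemma condenses the two maps of [5, Definition 2] into the substitution $\mathbf y=\mathbf w+\mathbf z$. The idea of sharing the slack equally between opposite arcs is taken from there.

**Lemma 1** $v(\text{LP-SDC}_3)=v(\text{LP-SDC}_2)$ *and* $v(\text{LP-SDC}_3^{FB})=v(\mathrm{LP}_0)$.

*Proof* Let $(\mathbf x,\mathbf z,\mathbf w)$ be feasible for $(\text{LP-SDC}_3)$. Raise each pair $w^k_{ij},w^k_{ji}$ by a common amount until $w^k_{ij}+w^k_{ji}=x_e$. This costs nothing, preserves the cut constraints and changes no excess. Then $\mathbf y:=\mathbf w+\mathbf z$ satisfies
$$y^k_{ij}+y^k_{ji}-x_e=z^k_{ij}+z^k_{ji}\ge0,\tag{1}$$
so $(\mathbf x,\mathbf y)$ is feasible for $(\text{LP-SDC}_2)$ at the same cost.

Conversely, let $(\mathbf x,\mathbf y)$ be feasible for $(\text{LP-SDC}_2)$. Since $y^k_{ij}+y^k_{ji}\ge x_e\ge0$, we can choose $\mathbf 0\le\mathbf w\le\mathbf y$ with $w^k_{ij}+w^k_{ji}=x_e$. For $\mathbf z:=\mathbf y-\mathbf w$, (1) holds again, so $(\mathbf x,\mathbf z,\mathbf w)$ is feasible for $(\text{LP-SDC}_3)$ at the same cost.

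In both directions $\mathbf y=\mathbf w+\mathbf z$, so (FB3) holds exactly when (FB) does. ∎

### 2.2 Flow-balance constraints

One instance, shown in Figure 1, gives all strict inequalities.

```
        r
      /   \
     a     b
     | \ / |
     |  m  |
     s  |  t
      \ | /
        d
```

**Fig. 1** There is a single scenario, with terminals $r,s,t$. The six edges of the hexagon $r,a,s,d,t,b$ have $c^1_e=2$. The three edges joining $m$ to $a,b,d$ have $c^1_e=1$. First-stage costs are $c^0_e=c^1_e+\frac12$.

**Theorem 1** *For every SSTP instance,*
$$v(\text{LP-SDC}_3)=v(\text{LP-SDC}_2)\le v(\text{LP-SDC}_2^{FB})\le v(\text{LP-SDC}_3^{FB}).$$
*For the instance in Figure 1, both inequalities are strict.*

*Proof* By Lemma 1, the equality holds and the last term equals $v(\mathrm{LP}_0)$. The last three terms are thus values of the same LP in which the excess of each Steiner node $i$ is, in turn, unrestricted, at most $x(\delta(i))$, and at most $0$. As $\mathbf x\ge\mathbf 0$, the inequalities follow.

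Now take the instance in Figure 1 and drop the scenario index. Let $H$ be the set of the twelve arcs of the hexagon. The common objective function is
$$\ell(\mathbf y)+\tfrac12x(E),\qquad\text{where}\quad\ell(\mathbf y):=2y(H)+y(\delta^-(m))+y(\delta^+(m)).$$

*Four cuts.* Consider the cut constraints of the following sets.

| $W$ | $\delta^-(W)$ |
|---|---|
| $\{s\}$ | $(a,s),\ (d,s)$ |
| $\{t\}$ | $(b,t),\ (d,t)$ |
| $\{s,a,d,m\}$ | $(r,a),\ (t,d),\ (b,m)$ |
| $\{t,b,d,m\}$ | $(r,b),\ (s,d),\ (a,m)$ |

No arc is listed twice, and every listed arc lies in $H$ or enters $m$. Adding the four constraints therefore gives $y(H)+y(\delta^-(m))\ge4$. After doubling, this reads
$$\ell(\mathbf y)+\operatorname{ex}_m(\mathbf y)\ge8.\tag{2}$$
In particular, $v(\mathrm{LP}_0)\ge8$.

*One point.* Put $y_{ij}=\frac12$ on the arcs of the paths
$$r\,a\,s,\qquad r\,b\,m\,d\,s,\qquad r\,b\,t,\qquad r\,a\,m\,d\,t.$$
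These are nine arcs, one on each edge. Put $x_{\{m,d\}}=\frac12$ and set all other variables to zero.

The linking constraints hold. So do the cut constraints, because each of $s$ and $t$ is reached from $r$ by two arc-disjoint paths. The excess is $-\frac12$ at $a,b,d$ and is $\frac12=x(\delta(m))$ at $m$, so (FB2) holds. Hence
$$v(\text{LP-SDC}_2^{FB})\le\tfrac{15}2+\tfrac14<8,$$
and the second inequality is strict.

*The first inequality.* Write $\nu:=v(\text{LP-SDC}_2)$, so that $\nu<8$. Let $(\mathbf x,\mathbf y)$ be any feasible point of $(\text{LP-SDC}_2^{FB})$. Then $\ell(\mathbf y)\ge\nu$, since $(\mathbf 0,\mathbf y)$ is feasible for $(\text{LP-SDC}_2)$. Also $\ell(\mathbf y)+x(E)\ge8$, by (2) and (FB2) at $m$. Averaging these two bounds gives $v(\text{LP-SDC}_2^{FB})\ge(\nu+8)/2>\nu$. ∎

### 2.3 Hierarchy of formulations

The equality in Theorem 1 is Theorem 1 of [5]. The two inequalities, with their strictness, are Theorems 2 and 4 of [5], and comparing the two ends of the chain gives Theorem 3. The remaining formulations considered in [5] had already been shown by Zey [9] to be no stronger than $(\mathrm{SDC}_2)$. Thus $(\mathrm{SDC}_3^{FB})$ is strictly stronger than each of them as well.

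## 3 Complements

*Upper bounds* Theorem 1 remains true if all variables are confined to $[0,1]$. In the first half of the proof of Lemma 1, after raising $\mathbf w$, take $\mathbf y:=\min\{\mathbf 1,\mathbf w+\mathbf z\}$ componentwise. The cut constraints survive this truncation and the cost does not increase. Moreover $\mathbf y\ge\mathbf w$ and $\mathbf y\ge\mathbf z$, so the linking constraints hold, and (FB3) implies
$$y^k(\delta^-(i))\le(w^k+z^k)(\delta^+(i))\le x(\delta(i))+y^k(\delta^+(i)),$$
which is (FB2). The converse construction respects the bounds, so the chain follows. In the example, the bounds cannot lower $v(\text{LP-SDC}_3^{FB})$, and the last two steps of the proof apply unchanged.

*Inflation* The main separation does not require an expensive first stage. Use the costs $2$ and $1$ of Figure 1 as $\mathbf c^0$, and let $\mathbf c^1=\sigma\mathbf c^0$ for any $\sigma\ge1$. By the linking constraints the objective is at least $\ell(\mathbf y)$, so (2) gives $v(\text{LP-SDC}_3^{FB})\ge8$. The same $\mathbf y$ as before, with $x_e=\frac12$ on all edges, gives $v(\text{LP-SDC}_2^{FB})\le\frac{15}2$.

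*Size of the example* No connected example has fewer nodes. For this we use two published results on the STP with non-negative costs.

- The directed cut and hypergraphic relaxations have equal values if no Steiner node has three Steiner neighbours [3].
- The value of the directed cut relaxation with flow balance lies between these two values ([7]; see [8, Theorem 1.1]).

**Proposition 1** *If $G$ is connected and $|V|\le6$, the four values in Theorem 1 coincide, for any number of scenarios.*

*Proof* Fix a scenario. It has at most three Steiner nodes or at most two terminals. In either case, (FB) does not change the value of its deterministic directed cut relaxation under any non-negative edge costs. In the first case this follows from the cited results. In the second, a shortest path is optimal for the relaxation and satisfies (FB).

Let $P\subseteq\mathbb R^E$ be the set of vectors $(y_{ij}+y_{ji})_{\{i,j\}\in E}$ for which $\mathbf y\ge\mathbf 0$ satisfies the cut constraints of this scenario. Define $Q\subseteq P$ by also requiring (FB). Both are non-empty polyhedra. Both are closed under increasing coordinates, since opposite arcs can be raised equally. A point of $P\setminus Q$ could therefore be separated from $Q$ by a non-negative cost vector, contrary to the first paragraph. So $P=Q$.

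Hence, in any feasible point of $(\text{LP-SDC}_2)$, each $\mathbf y^k$ can be replaced by a vector that has the same edge sums and satisfies the cut constraints and (FB). The objective and the linking constraints depend on $\mathbf y^k$ only through these sums. Thus $v(\mathrm{LP}_0)=v(\text{LP-SDC}_2)$, and the claim follows from Lemma 1 and Theorem 1. ∎

*The Lagrangian bound* Theorem 5 of [5] is separate from the hierarchy. It includes the assertion that dualizing the linking constraints of $(\mathrm{SDC}_3)$ leaves no duality gap. That assertion fails in general.

Take a triangle with edges $e_1,e_2,e_3$ of first-stage cost $1$, and three equally likely scenarios with $T^k=V$. In scenario $k$, edge $e_k$ is free and the other two cost $3$. Buying nothing in the first stage leads to total cost $3$, and buying only $e_k$ forces a further expected cost of $1$ in scenario $k$. Buying more edges costs at least $2$. So $v(\mathrm{SDC}_3)\ge2$.

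Now consider two integer points, with indices modulo $3$ and trees oriented away from $r$. In both, scenario $k$ uses $e_k$ through $\mathbf z^k$. In the first point, $\mathbf x=\mathbf 0$ and $\mathbf w^k$ uses $e_{k+1}$. In the second, $\mathbf x=\mathbf 1$ and $\mathbf w^k$ uses $e_{k+2}$. Both points satisfy the cut constraints. Their midpoint satisfies the linking constraints and costs $\frac32$. For any non-negative multipliers, one of the two points therefore has Lagrangian cost at most $\frac32$, so the Lagrangian dual bound is at most $\frac32$.

## 4 Conclusions

At the level of LP bounds, the advantage of $(\mathrm{SDC}_3^{FB})$ over $(\mathrm{SDC}_2^{FB})$ is exactly that it removes the term $x(\delta(i))$ from the flow-balance inequalities. Four arc-disjoint cuts show that this matters already for one scenario and seven nodes.

## References

1. Agarwal, A., Charikar, M.: On the advantage of network coding for improving network throughput. In: IEEE Information Theory Workshop, pp. 247–249 (2004)
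2. Bomze, I., Chimani, M., Jünger, M., Ljubić, I., Mutzel, P., Zey, B.: Solving two-stage stochastic Steiner tree problems by two-stage branch-and-cut. In: ISAAC 2010, pp. 427–439. Springer (2010)
3. Feldmann, A.E., Könemann, J., Olver, N., Sanità, L.: On the equivalence of the bidirected and hypergraphic relaxations for Steiner tree. Mathematical Programming **160**, 379–406 (2016)
4. Koch, T., Martin, A.: Solving Steiner tree problems in graphs to optimality. Networks **32**(3), 207–232 (1998)
5. Leitner, M., Ljubić, I., Luipersbeck, M., Sinnl, M.: Decomposition methods for the two-stage stochastic Steiner tree problem. Computational Optimization and Applications **69**, 713–752 (2018)
6. Polzin, T., Vahdati Daneshmand, S.: A comparison of Steiner tree relaxations. Discrete Applied Mathematics **112**, 241–261 (2001)
7. Polzin, T., Vahdati Daneshmand, S.: On Steiner trees and minimum spanning trees in hypergraphs. Operations Research Letters **31**, 12–20 (2003)
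8. Vicari, R.: Simplex based Steiner tree instances yield large integrality gaps for the bidirected cut relaxation. arXiv:2002.07912 (2020)
9. Zey, B.: ILP formulations for the two-stage stochastic Steiner tree problem. arXiv:1611.04324 (2016)
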